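# Sharp Convergence Rates for Bootstrap-Based Distributional Utility Preference Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional utility preference robust optimization (DUPRO) selects a decision against the worst distribution of a random multi-attribute utility function. Hu, Zhang, Xu and Zhang build the ambiguity set from studentized bootstrap statistics trimmed by Tukey's depth. They prove that the optimal value is consistent when infinitely many resamples are used, but obtain no rate. In this paper, we determine the rate for every number $K\le\infty$ of resamples. With $M$ attributes, $N$ observations and $d$ free utility increments, the statistical error is $O(\sqrt{(M+\min\{d,\ln K\})/N})$, with exponential tails, under a single condition on the leverage of the sample. The dependence on $d$ and $K$ is attained, and in general the condition cannot be relaxed by more than a polylogarithmic factor. For growing $d$ we also find the exact leading term. The bootstrap model behaves like an ellipsoidal model with squared radius $2\ln K/N$ below the threshold $K=e^{d/2}$, and $d(1-K^{-2/d})/N$ above it. Below the threshold, the coverage of the bootstrap region tends to zero.

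**Keywords:** preference robust optimization, random utility function, bootstrap ambiguity set, Tukey's depth, sample complexity

## 1 Introduction

A decision maker (DM) who faces the same choice repeatedly need not make the same decision each time. Such a DM can be described by a random utility function, whose distribution is usually known only through a sample. Hu et al. [10] propose to record each observed utility function on a grid, form a bootstrap confidence region for its mean increments, and maximize the worst expected utility over that region. To use this DUPRO model, one must choose the number $I$ of linear pieces, the sample size $N$ and the number $K$ of resamples. The following example shows that these choices interact.

**Example 1.** A DM assigns a share $x\in[0,1/2]$ of a budget to a project. Her utility on $[0,1]$ is
$$U(x)=x+\sum_{j\ge0}2^{-j-1}\sum_{k=0}^{2^j-1}\zeta_{jk}s_{jk}(x),$$
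where the $\zeta_{jk}$ are independent and uniform on $[-1,1]$, and $s_{jk}(x)$ is the distance from $x$ to the complement of $[k2^{-j},(k+1)2^{-j}]$ in $\mathbb R$. This function is nondecreasing and 2-Lipschitz. Its mean is linear, so a grid causes no approximation error.

Take a uniform dyadic grid with $I$ pieces and $N=I^3$. Section 6 shows that, as $I\to\infty$, the model underestimates the optimal value by about $\sqrt{I/(48N)}$ if $K=\infty$, and by about $\sqrt{\ln I/(24N)}$ if $K=I$. Thus the idealized bootstrap and the implemented one converge at different rates.

Preference robust optimization with a deterministic but unknown utility function was developed by Hu and Mehrotra [9] and Armbruster and Delage [3]. Wu et al. [18] quantify piecewise linear approximation errors in the multi-attribute case. For random utility functions, the closest results are Theorems 1 and 2 of [10]. The first gives a rate for an ellipsoidal ambiguity set. The second gives consistency for the bootstrap set, assuming $K=\infty$, Lipschitz utilities, and increments with a density and a nonsingular covariance matrix. Its sample size threshold comes from a limit theorem of Yeh and Singh [19], and its quantification is left open.

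In statistics, Wei and Lee [17] prove second-order coverage accuracy of depth-based bootstrap regions in fixed dimension. Arlot et al. [2] and Maillard and Saumard [14] give nonasymptotic results in high dimension for regions of prescribed shape, such as norm balls. Liu et al. [13] and Jing et al. [11] obtain moderate deviations for Hotelling's statistic, which measures only the length of the studentized vector. These results do not give the size of a depth-trimmed region as a function of dimension and $K$.

We also draw on the theory of random polytopes. The use of half-space probabilities to locate a random convex hull goes back to Dyer et al. [8], and the threshold $e^{d/2}$ is known for untrimmed Gaussian samples; see Bonnet et al. [4, Corollary 1.6]. Here the points are discrete and studentized, and the trimming changes the size of their hull above the threshold.

The main contributions are as follows.

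- We prove a finite-sample bound for the optimal value and the optimal decisions of the bootstrap model, for every $K\le\infty$ (Theorem 1). It yields an explicit sample size and an exponential rate (Corollary 1). No density, nonsingularity or Lipschitz assumption is needed.
- We identify the exact leading term of the error in growing dimension, including a discontinuity at $K=e^{d/2}$ (Theorem 2).
- We show that the rate is sharp and that no distribution-free sample size exists. We also give instances on which our sample size condition is optimal up to a factor $\log^3 d$ (Section 6).

Section 2 describes the model. Section 3 linearizes the studentized statistic, and Section 4 determines the size of the bootstrap region. Section 5 derives the error bounds, Section 6 examines their sharpness, and Section 7 concludes. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm.

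## 2 Data-driven DUPRO models

### 2.1 Random additive utility functions

Let $U(x)=\sum_{m=1}^MU_m(x_m)$ on the box $\prod_m[a_m,b_m]$. Each $U_m$ is random, continuous and nondecreasing, with $U_m(a_m)=0$ and $\sum_mU_m(b_m)=1$. For a nonempty compact subset $\mathfrak X$ of the box, the true problem is
$$\vartheta:=\max_{x\in\mathfrak X}\mathbb E[U(x)].$$

Divide $[a_m,b_m]$ into $I_m$ intervals and put $I=\sum_mI_m$. The increments $V_{m,i}$ of $U_m$ over these intervals form a random vector $V$ in the unit simplex $\mathcal V\subset\mathbb R^I$. Let $u(x;v)\in[0,1]$ be the additive piecewise linear utility function with increments $v\in\mathcal V$. It is linear in $v$. Suprema over $x$ refer to the whole box. By monotonicity,
$$\omega:=\sup_x|\mathbb E[u(x;V)]-\mathbb E[U(x)]|\le\sum_m\max_i\mathbb E[V_{m,i}].$$
Hence $\omega$ tends to zero with the mesh, and does so at least linearly if the mean utility is Lipschitz.

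The next lemma shows that the complexity of these utility functions does not depend on the grid.

**Lemma 1.** *Let $Q$ be any distribution on $\mathcal V$.*

*(i) For $\eta\in(0,1]$ there is a set of at most $(1+\eta^{-2})^M$ points such that, for every $x$, one of these points $x'$ satisfies $\mathbb E_Q[(u(x;V)-u(x';V))^2]\le\eta^2$.*

*(ii) The mean $\bar V$ of $N$ independent draws from $Q$ satisfies $\mathbb E\sup_x|u(x;\bar V)-\mathbb E_Q[u(x;V)]|\le C\sqrt{M/N}$.*

*Proof.* The $Q$-mean utility of attribute $m$ increases continuously from $0$ to some $p_m$, where $\sum_mp_m=1$. Choose one attribute level for each multiple of $\eta^2/M$ in $[0,p_m]$. By monotonicity, the $L^1(Q)$ distance between the utilities of two levels equals the difference of their means. The product of the chosen levels is therefore an $\eta^2$-net in $L^1(Q)$. It is an $\eta$-net in $L^2(Q)$ because $0\le u\le1$. By the arithmetic–geometric mean inequality, its size is at most $\prod_m(1+Mp_m\eta^{-2})\le(1+\eta^{-2})^M$.

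Since (i) holds for every $Q$, symmetrization and Dudley's entropy integral bound the expectation in (ii) by $CN^{-1/2}\int_0^1\sqrt{M\ln(1+\eta^{-2})}\,d\eta$. $\square$

Let $V^1,\dots,V^N$ be independent copies of $V$, with mean $\bar V$, and let $\tau\in(0,1)$. By Lemma 1 and the bounded differences inequality, with probability at least $1-\tau/2$,
$$\sup_x|u(x;\bar V)-\mathbb E[u(x;V)]|\le C\sqrt{\frac{M+\ln(1/\tau)}N}.\tag{1}$$

### 2.2 Construction of the ambiguity set

Let $Y$ and $Y^n$ consist of the first $I-1$ components of $V$ and $V^n$. Denote the sample mean of the $Y^n$ by $\bar Y$ and their sample covariance matrix, with divisor $N$, by $S$. Matrix square roots are symmetric, and inverses are Moore–Penrose inverses. Define
$$E:=\operatorname{range}S,\qquad d:=\dim E\le I-1,\qquad \chi_n:=S^{-1/2}(Y^n-\bar Y),\qquad \Lambda:=\max_n\|\chi_n\|^2 .$$
The $\chi_n$ have empirical mean zero and identity covariance on $E$, so $\Lambda\ge d$. We call $\Lambda$ the leverage of the sample. Put $L:=\log_2(2d)$, and let $\mathfrak B(s)$ be the closed ball of radius $s$ about the origin in $E$. If $d=0$, the models below reduce to sample average approximation, which is covered by (1). We therefore take $d\ge1$.

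Write $\mathbb P^*$ for probability conditional on the sample. A bootstrap resample of size $N$, with mean $\bar Y^*$ and covariance matrix $S^*$, gives
$$T^*:=\sqrt N\,(S^*)^{-1/2}(\bar Y^*-\bar Y)\in E.$$
Let $F_\infty$ be the conditional law of $T^*$, and let $F_K$ be the empirical law of $K$ conditionally independent copies $T_1^*,\dots,T_K^*$. Tukey's depth of $z\in E$ is
$$\mathrm{TD}(z):=\inf_{\theta\in E,\ \|\theta\|=1}F_K\{y:\theta^T(y-z)\ge0\}.$$

Fix $\alpha\in(0,1)$. Following [10, 19], we define a compact convex set $\mathfrak W$.

- If $K<\infty$, we *retain* the $\lceil(1-\alpha)K\rceil$ deepest of the $T_k^*$, breaking ties in favour of smaller indices. Then $\mathfrak W$ is their convex hull.
- If $K=\infty$, let $p$ be the largest number with $F_\infty\{\mathrm{TD}\ge p\}\ge1-\alpha$. We retain every $z\in E$ with $\mathrm{TD}(z)\ge p$, and $\mathfrak W$ is the set of these points.

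In both cases the definition implies two rules.

**(R1)** If $F_K(A)\ge1-\alpha$ and every point of $A$ is strictly deeper than $z$, then $z$ is not retained.

**(R2)** If $F_K(A)>\alpha$, then any $T_k^*$ (any $z\in E$, if $K=\infty$) that is strictly deeper than every point of $A$ is retained.

The ambiguity set consists of the distributions on $\mathcal V$ under which the mean of $Y$ lies in $\mathfrak C:=\bar Y-N^{-1/2}S^{1/2}\mathfrak W$. By linearity, the DUPRO model is
$$\vartheta_{\rm bts}:=\max_{x\in\mathfrak X}w(x),\qquad w(x):=\min\{u(x;v):v\in\mathcal V,\ (v_1,\dots,v_{I-1})\in\mathfrak C\}.$$
Replacing $\mathfrak W$ by $\mathfrak B(\sqrt{N\gamma})$ gives the ellipsoidal model of [10], whose value we denote by $\vartheta_{\rm elp}(\gamma)$.

On $\mathcal V$, the function $u(x;\cdot)$ is affine in the first $I-1$ components. Let $\phi(x)$ be its coefficient vector and put $g(x):=S^{1/2}\phi(x)$. Then $\hat\sigma(x):=\|g(x)\|$ is the sample standard deviation of the $u(x;V^n)$, so $\hat\sigma(x)\le1/2$. Let $h(a):=\max_{z\in\mathfrak W}a^Tz$.

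**Lemma 2.** *If $\mathfrak W\subset\mathfrak B(\sqrt{N/\Lambda})$, then the ambiguity set is nonempty and*
$$w(x)=u(x;\bar V)-h(g(x))/\sqrt N\quad\text{for all }x.$$

*Proof.* For a unit vector $\theta\in E$, put $s=\max_n\theta^T\chi_n$. Averaging $(s-\theta^T\chi_n)(\theta^T\chi_n+\sqrt\Lambda)\ge0$ over $n$ gives $s\sqrt\Lambda\ge1$. Thus the convex hull of the $\chi_n$ contains $\mathfrak B(\Lambda^{-1/2})$. Consequently $\mathfrak C$ lies in the convex hull of the $Y^n$, and the constraint $v\ge0$ is redundant. $\square$

## 3 Linearization of the studentized statistic

We fix the sample and work in $E$. Let $\xi_1,\dots,\xi_N$ be the resampled values of the $\chi_n$, and put $Z:=N^{-1/2}\sum_n\xi_n$. Then
$$T^*=(S^*)^{-1/2}S^{1/2}Z,\qquad S^{-1/2}S^*S^{-1/2}=\frac1N\sum_n\xi_n\xi_n^T-\frac{ZZ^T}N.\tag{2}$$
This section uses only that the $\xi_n$ are i.i.d. and centred, have identity covariance, and satisfy $\|\xi_n\|^2\le\Lambda$. We need three known inequalities.

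**(F1)** Let $A\subset\mathfrak B(\sigma)$, $H=\sup_{a\in A}|a^TZ|$ and $b=\sigma\sqrt{\Lambda/N}$. Bousquet's inequality [6] gives $H\le\mathbb E^*H+\sqrt{2t(\sigma^2+2b\,\mathbb E^*H)}+bt/3$ with probability at least $1-e^{-t}$. Hence, for $0<t\le N/\Lambda$,
$$\mathbb P^*(H>2\mathbb E^*H+3\sigma\sqrt t)\le e^{-t}.$$

**(F2)** By the matrix Bernstein inequality [16, Theorem 1.4], for $t>0$,
$$\mathbb P^*\Big(\Big\|\frac1N\sum_n\xi_n\xi_n^T-\mathrm{Id}\Big\|>\sqrt{\frac{2\Lambda t}N}+\frac{2\Lambda t}{3N}\Big)\le2de^{-t}.$$

**(F3)** By Bernstein's inequality and Kolmogorov's converse inequality [12, Lemma 8.1], for each $\delta\in(0,1)$ there is $R_\delta$, depending only on $\delta$, such that
$$e^{-(1+\delta)s^2/2}\le\mathbb P^*(\theta^TZ\ge s)\le e^{-(1-\delta)s^2/2}$$
for all unit $\theta$ and all $R_\delta\le s\le\sqrt{N/\Lambda}/R_\delta$.

### 3.1 Half-space probabilities

On a fine grid $S$ may be very ill-conditioned, so we need a perturbation bound free of its condition number. A relative bound of this kind, with a logarithmic factor, is due to Mathias [15]. We prove the version we use.

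**Lemma 3.** *If $\|S^{-1/2}S^*S^{-1/2}-\mathrm{Id}\|\le\eta\le1/(2L)$, then $\|(S^*)^{-1/2}S^{1/2}-\mathrm{Id}\|\le4L\eta$.*

*Proof.* Put $D=S^*-S$ and $R=R(s)=(S+sD)^{1/2}$ for $s\in[0,1]$. Then $\|R^{-1}DR^{-1}\|\le\eta/(1-\eta)\le2\eta$ and $R\dot R+\dot RR=D$. In an eigenbasis of $R$, with eigenvalues $r_1\ge\dots\ge r_d$,
$$(R^{-1}\dot R)_{ij}=(R^{-1}DR^{-1})_{ij}\frac{r_j}{r_i+r_j},\qquad \frac{r_j}{r_i+r_j}=\int_0^\infty\frac{\mathbf 1\{r_j\ge\lambda r_i\}}{(1+\lambda)^2}\,d\lambda .$$
For fixed $\lambda$, the indicator keeps an initial segment of each row. Binary expansion splits this segment into dyadic intervals, at most one of each length, and there are at most $L$ lengths. The intervals of a given length form blocks with disjoint rows and disjoint columns. Restricting a matrix to such blocks does not increase its norm. Hence $\|R^{-1}\dot R\|\le2L\eta$.

The matrix $G(s)=R(s)^{-1}R(0)$ solves $\dot G=-R^{-1}\dot R\,G$ with $G(0)=\mathrm{Id}$. Gronwall's inequality gives $\|G(1)-\mathrm{Id}\|\le e^{2L\eta}-1\le4L\eta$. $\square$

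**Proposition 1.** *Put $\rho(t):=80\sqrt{\Lambda L^3(d+t)/N}$.*

*(i) If $t\ge1$ and $\rho(t)\le1$, then with $\mathbb P^*$-probability at least $1-2e^{-t}$,*
$$\|S^{-1/2}S^*S^{-1/2}-\mathrm{Id}\|\le\tfrac12,\qquad\|T^*-Z\|\le\rho(t)\sqrt t,\qquad\|T^*\|\le5\sqrt{d+t}.$$

*(ii) For each $\delta\in(0,1)$ there is $A_\delta$, depending only on $\delta$, such that if $s\ge A_\delta$ and $N\ge A_\delta\Lambda L^3(d+s^2)$, then for all unit $\theta$,*
$$e^{-(1+\delta)s^2/2}\le\mathbb P^*(\theta^TT^*\ge s)\le e^{-(1-\delta)s^2/2}.$$

*Proof.* Part (i). Let $y=\sqrt{\Lambda tL/N}$, so that $Ly\le1/80$. Apply (F1) to the unit ball, and apply (F2) with parameter $t+\ln(2d)\le2tL$. With probability at least $1-2e^{-t}$,
$$\|Z\|\le2\sqrt d+3\sqrt t\le4\sqrt{d+t},\qquad\Big\|\frac1N\sum_n\xi_n\xi_n^T-\mathrm{Id}\Big\|\le4y.$$
Since $d+t\le2\Lambda t$, we also have $\|Z\|^2/N\le32y^2\le y$. By (2), Lemma 3 applies with $\eta=5y$. It gives $\|T^*-Z\|\le80Ly\sqrt{d+t}=\rho(t)\sqrt t$, and the bound on $\|T^*\|$ follows.

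Part (ii). Take $t=2s^2$. For large $A_\delta$ we have $\rho(t)\sqrt t\le\delta s/10$, so
$$\mathbb P^*\big(\theta^TZ\ge(1+\tfrac\delta{10})s\big)-2e^{-2s^2}\le\mathbb P^*(\theta^TT^*\ge s)\le\mathbb P^*\big(\theta^TZ\ge(1-\tfrac\delta{10})s\big)+2e^{-2s^2}.$$
Use (F3) with $\delta/10$, noting that $(1+\delta/10)^3\le1+\delta/2$ and $(1-\delta/10)^3\ge1-\delta/2$. The terms $2e^{-2s^2}$ are absorbed when $A_\delta$ is large. $\square$

A typical value of $T^*$ has $F_\infty$-depth of about $e^{-d/2}$. A normal approximation with additive error $N^{-1/2}$ would need exponentially many observations to resolve such depths. Part (ii) resolves them once $N$ is of order $\Lambda dL^3$.

### 3.2 Probabilities of caps

For the exact asymptotics we must control a projection of $T^*$ jointly with its length.

**Proposition 2.** *Suppose that $d\to\infty$ and $\Lambda dL^3/N\to0$.*

*(i) $\|T^*\|/\sqrt d\to1$ in $\mathbb P^*$-probability.*

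*(ii) If $0<a<b$ and $b^2-a^2<1$, then uniformly in unit $\theta$,*
$$-\frac1d\ln\mathbb P^*\big(\theta^TT^*\ge a\sqrt d,\ \|T^*\|\le b\sqrt d\big)\to J(a,b):=\frac{b^2-1-\ln(b^2-a^2)}2 .$$

*Proof.* For fixed $A,\epsilon>0$, Proposition 1(i) gives $\mathbb P^*(\|T^*-Z\|>\epsilon\sqrt d)\le2e^{-Ad}$ eventually. Since $J$ is continuous, it suffices to prove both parts for $Z$. Part (i) follows from $\mathbb E^*\|Z\|^2=d$ and $\operatorname{Var}^*\|Z\|^2\le2d+\Lambda d/N$.

For (ii), take any sequence of unit vectors $\theta$. We first show, by a Lindeberg-type interpolation, that for fixed $\lambda\in\mathbb R$ and $\beta>0$,
$$\frac1d\ln\mathbb E^*e^{\lambda\sqrt d\,\theta^TZ-\beta\|Z\|^2/2}\to\Psi(\lambda,\beta):=\frac{\lambda^2}{2(1+\beta)}-\frac{\ln(1+\beta)}2.\tag{3}$$
For $0\le k\le N$ define
$$\beta_k=\frac\beta{1+\beta(1-k/N)},\qquad\Phi_k(y)=\Big(\frac{\beta_k}\beta\Big)^{d/2}e^{-\beta_k\|y\|^2/2},\qquad y_k=-\frac{\lambda\sqrt d}\beta\theta+\frac1{\sqrt N}\sum_{n\le k}\xi_n.$$
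Fix $R>|\lambda|/\beta$, let $\|y\|\le R\sqrt d$, and write $\beta'=\beta_{k+1}$. Since $\beta'/\beta_k=1+\beta'/N$,
$$\ln\frac{\Phi_{k+1}(y+\xi_{k+1}/\sqrt N)}{\Phi_k(y)}=\frac{\beta'd-\beta'^2\|y\|^2}{2N}+O\Big(\frac d{N^2}\Big)+D,\qquad D:=-\frac{\beta'y^T\xi_{k+1}}{\sqrt N}-\frac{\beta'\|\xi_{k+1}\|^2}{2N}.$$
We have $\mathbb E^*D=-\beta'd/(2N)$, and $\sup|D|=o(1)$ because $\Lambda d/N\to0$. From $\mathbb E^*\|\xi_1\|^4\le\Lambda d$ we get $\operatorname{Var}^*D=\beta'^2\|y\|^2/N+o(d/N)$. Since $\ln\mathbb E^*e^D=\mathbb E^*D+(\frac12+o(1))\operatorname{Var}^*D$, the leading terms cancel. Thus, uniformly in $k$ and $y$,
$$\mathbb E^*\Phi_{k+1}(y+\xi_{k+1}/\sqrt N)=\Phi_k(y)e^{o(d/N)}.$$

Let $\mathcal O$ be the event that $\|y_k\|>R\sqrt d$ for some $k\le N$. Let $\nu$ be the first such $k$, with $\nu=N$ off $\mathcal O$. Iterating the last estimate for the stopped process gives $\mathbb E^*\Phi_\nu(y_\nu)=\Phi_0(y_0)e^{o(d)}$.

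Off $\mathcal O$ we have $\Phi_\nu(y_\nu)=\Phi_N(y_N)$. On $\mathcal O$ we have $\Phi_\nu(y_\nu)\le e^{-\beta_0R^2d/2}$ and $\Phi_N(y_N)\le1$. Given the past at time $\nu$, Markov's inequality shows that $\|y_N-y_\nu\|\le\sqrt{2d}$ with probability at least $1/2$. Hence, for large $R$, (F1) gives eventually
$$\mathbb P^*(\mathcal O)\le2\,\mathbb P^*\big(\|y_N\|>(R-\sqrt2)\sqrt d\big)\le2e^{-R^2d/36}.$$
The number $d^{-1}\ln\Phi_0(y_0)$ is a constant independent of $R$. For large $R$ the contributions of $\mathcal O$ are therefore negligible, and $\mathbb E^*\Phi_N(y_N)=\Phi_0(y_0)e^{o(d)}$. Expanding $\|y_N\|^2$ yields (3).

We finish with the change of measure used in the Gärtner–Ellis theorem [7]. Choose $1+\beta=1/(b^2-a^2)$ and $\lambda=a(1+\beta)$. Then
$$\partial_\lambda\Psi=a,\qquad-2\partial_\beta\Psi=b^2,\qquad\lambda a-\beta b^2/2-\Psi=J(a,b).$$
Markov's inequality and (3) bound the probability of the cap above by $e^{-dJ(a,b)+o(d)}$.

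Now tilt the law of $Z$ by the exponential in (3). The limit (3) holds near $(\lambda,\beta)$ and $\Psi$ is differentiable there, so Chernoff's bound shows that $(\theta^TZ/\sqrt d,\|Z\|^2/d)\to(a,b^2)$ in tilted probability. Undoing the tilt, every neighbourhood of $(a,b^2)$ has probability at least $e^{-dJ(a,b)-o(d)}$. Apply this with $(a+\epsilon,b-\epsilon)$ in place of $(a,b)$ and let $\epsilon\downarrow0$. $\square$

## 4 Size of the bootstrap confidence region

To pass from $F_\infty$ to $F_K$, we use the relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1]. Put $\varepsilon_K=[(d+1)\ln(2K+1)+\ln(8/\tau')]/K$. With probability at least $1-\tau'$, every closed half-space $H$ satisfies $|F_K(H)-F_\infty(H)|\le2\sqrt{\varepsilon_K\max\{F_K(H),F_\infty(H)\}}$, and hence
$$\tfrac12F_\infty(H)-2\varepsilon_K\le F_K(H)\le2F_\infty(H)+4\varepsilon_K.\tag{4}$$
We set $\varepsilon_\infty=0$. Also, the definition of depth gives, for $s>0$,
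$$\mathrm{TD}(z)\ge\inf_{\|\theta\|=1}F_K\{\theta^Ty\ge s\}\ \text{ if }\|z\|\le s,\qquad\mathrm{TD}(z)\le\sup_{\|\theta\|=1}F_K\{\theta^Ty\ge s\}\ \text{ if }\|z\|\ge s.\tag{5}$$

### 4.1 A finite-sample bound

Put $\ell:=\min\{\ln K,\ d+\ln(1/\alpha)\}$ and consider the condition
$$N\ge C_0\,\Lambda L^3\Big(d+\ln\frac1{\alpha\tau}\Big).\tag{6}$$

**Proposition 3.** *There is an absolute constant $C_0$ such that, under (6), with $\mathbb P^*$-probability at least $1-\tau/2$,*
$$\mathfrak W\subset\mathfrak B(\sqrt{N/\Lambda})\qquad\text{and}\qquad\sup_x|h(g(x))|\le C\sqrt{M+\ell+\ln(1/\tau)}.$$

*Proof.* Let $q=d+\ln(1/(\alpha\tau))$, $A=\max\{10,A_{1/2}\}$ and $s=A\sqrt q$. Every parameter $t$ used below is at most $Cq$, and so is $4s^2$. Thus (F1) and Proposition 1 apply when $C_0$ is large.

*Case 1: $\ln K\ge2s^2$, including $K=\infty$.* Proposition 1(i) with $t=\ln(8/(\alpha\tau))$ gives $\mathbb P^*(\|T^*\|>s)\le\alpha\tau/4$. By Markov's inequality, $F_K(\mathfrak B(s))\ge1-\alpha$ with probability at least $1-\tau/4$.

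Use (4) with $\tau'=\tau/4$. For finite $K$, the inequality $\ln K\ge200q$ implies $\varepsilon_K\le(\ln K)^2/K\le K^{-1/2}\le e^{-s^2}$. By (5) and Proposition 1(ii) with $\delta=1/2$, points of $\mathfrak B(s)$ have depth at least $\frac12e^{-3s^2/4}-2e^{-s^2}$. Points outside $\mathfrak B(2s)$ have depth at most $6e^{-s^2}$, which is smaller since $s\ge10$.

By (R1), $\mathfrak W\subset\mathfrak B(2s)$, and so $|h(g(x))|\le A\sqrt q$. In this case $q=\ell+\ln(1/\tau)$.

*Case 2: $\ln K<2s^2$.* Let $t=\ln(6K/\tau)$, and let $Z_k$ be the value of $Z$ in resample $k$. The process $x\mapsto g(x)^TZ$ is $\sqrt N$ times the centred process in Lemma 1(ii), with $Q$ the empirical distribution of the sample. Apply (F1), Proposition 1(i) and a union bound. With probability at least $1-3Ke^{-t}=1-\tau/2$, for all $k$,
$$\sup_x|g(x)^TZ_k|\le C\sqrt{M+t},\qquad\|T_k^*-Z_k\|\le\sqrt t,\qquad\|T_k^*\|\le C\sqrt q.$$
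Hence $|h(g(x))|\le C\sqrt{M+t}$, whichever points are retained. In this case $\ln K\le2A^2(\ell+\ln(1/\tau))$, which gives the stated bound.

In both cases $\mathfrak W\subset\mathfrak B(C\sqrt q)\subset\mathfrak B(\sqrt{N/\Lambda})$ for large $C_0$. $\square$

### 4.2 The exact radius

We now consider a sequence of problems and samples with $\alpha$ fixed.

**Assumption 1.** Either $K\to\infty$ through finite values or $K\equiv\infty$. Moreover,
$$d\to\infty,\qquad\frac{\Lambda dL^3}N\to0,\qquad M=o(\min\{d,\ln K\}),\qquad\frac{\ln K}d\to\kappa\in[0,\infty]\setminus\{\tfrac12\}.$$

Define $r>0$ by
$$r^2:=\begin{cases}2\ln K,&\kappa<1/2,\\ d\,(1-K^{-2/d}),&\kappa>1/2,\end{cases}\tag{7}$$
so that $r^2=d$ when $K=\infty$. In all cases $r^2$ has the same order as $\ell$.

**Proposition 4.** *Let Assumption 1 hold.*

*(i) For each $\eta\in(0,1)$ there are $c>0$ and events $\Omega$ with $\mathbb P^*(\Omega)\to1$ such that eventually, for all unit $\theta$,*
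$$\mathbb P^*(\Omega\cap\{|h(\theta)-r|>\eta r\})\le e^{-cr^2}.$$

*(ii) $\mathbb P^*(\mathfrak W\subset\mathfrak B(8\sqrt d))\to1$, and $\sup_x|h(g(x))/r-\hat\sigma(x)|\to0$ in $\mathbb P^*$-probability.*

*Proof.* Part (i). We may take $\eta$ small.

*Case 1: $\kappa<1/2$.* Choose $b\in(0,1)$ with $b^2/2>\kappa$. By Proposition 2(i), $\|T_1^*\|\ge b\sqrt d$ with probability tending to one. Given such a $T_1^*$, consider the half-space $\{y:(T_1^*)^T(y-T_1^*)\ge0\}$. By Proposition 1(ii), it contains another $T_k^*$ with probability at most $Ke^{-b^2d/2+o(d)}\to0$. Thus the expected fraction of points whose depth exceeds the minimum value $1/K$ tends to zero.

Put $n=\lceil(1-\alpha)K\rceil$, and let $\Omega$ be the event that at most $n/2$ points have depth above $1/K$. Then $\mathbb P^*(\Omega)\to1$. On $\Omega$, the tie-breaking rule retains every index $k\le n/2$, so
$$\max_{k\le n/2}\theta^TT_k^*\le h(\theta)\le\max_{k\le K}\theta^TT_k^*.$$
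Use Proposition 1(ii) with $\delta=\eta/2$. The right side exceeds $(1+\eta)r$ with probability at most $K^{-\eta}$. The left side is below $(1-\eta)r$ with probability at most $\exp(-\lfloor n/2\rfloor K^{\eta-1})$. This proves the claim.

*Case 2: $\kappa>1/2$.* Take a small $\delta<\eta/2$ with $(1+\delta)^2/2<\kappa$, and define the shell
$$\mathcal S=\{z:(1-\delta/2)\sqrt d\le\|z\|\le(1+\delta/2)\sqrt d\}.$$
Let $\Omega$ be the event that $F_K(\mathcal S)>\max\{\alpha,1-\alpha\}$ and that (4) holds with $\tau'=1/d$. By Proposition 2(i) and Markov's inequality, $\mathbb P^*(\Omega)\to1$.

For each $\kappa'<\kappa$ we eventually have $\varepsilon_K\le e^{-\kappa'd}$. Hence on $\Omega$, for each fixed $b\in(0,1+\delta]$, Proposition 1(ii) gives
$$F_K\{\theta^Ty\ge b\sqrt d\}=e^{-b^2d/2+o(d)}\quad\text{uniformly in }\theta.$$
By (5), points of $\mathfrak B((1-\delta)\sqrt d)$ are strictly deeper than all points of $\mathcal S$. These in turn are strictly deeper than all points outside $\mathfrak B((1+\delta)\sqrt d)$. By (R2), every $T_k^*$ in the inner ball is retained, and for $K=\infty$ the whole inner ball is retained. By (R1),
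$$\mathfrak W\subset\mathfrak B((1+\delta)\sqrt d).\tag{8}$$
This settles $K=\infty$.

For finite $K$, put $a_*=\sqrt{1-e^{-2\kappa}}=\lim r/\sqrt d$ and $a_\pm=(1\pm\eta/2)a_*$. The function $J(a,1)=-\frac12\ln(1-a^2)$ is strictly increasing and tends to $\kappa$ as $a\to a_*$. Thus $J(a_-,1-\delta)<\kappa$ for small $\delta$. On $\Omega$, the inequality $h(\theta)<a_-\sqrt d$ requires all $K$ points to miss the cap with parameters $(a_-,1-\delta)$. By Proposition 2(ii), this has probability at most
$$\exp\big(-Ke^{-dJ(a_-,1-\delta)-o(d)}\big)\le\exp(-e^{cd}).$$

If $\kappa=\infty$, the upper bound on $h(\theta)$ follows from (8). Otherwise $a_+<1$ for small $\eta$, and $J(a_+,1+\delta)>\kappa$ for small $\delta$. By (8), the inequality $h(\theta)>a_+\sqrt d$ requires some point to lie in the cap with parameters $(a_+,1+\delta)$. This has probability at most $Ke^{-dJ(a_+,1+\delta)+o(d)}\le e^{-cd}$. Since $r^2\le d$, the claim follows.

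Part (ii). Take the net of Lemma 1(i) for the empirical distribution, and let $x'$ be the net point assigned to $x$. Then $\|g(x)-g(x')\|\le\eta$. The net has $e^{o(r^2)}$ points. By (i) and a union bound, $|h(g(x'))-r\hat\sigma(x')|\le\eta r$ at all of them with probability tending to one.

It remains to bound $|h(g(x))-h(g(x'))|\le\max_{z\in\mathfrak W}|(g(x)-g(x'))^Tz|$. If $\kappa>1/2$, then $r^2\ge d/2$ eventually, and (8) gives the bound $3\eta r$ and the inclusion in $\mathfrak B(8\sqrt d)$.

If $\kappa<1/2$, apply (F1), Lemma 1(ii) and Proposition 1(i) with $t=r^2\le d$. Outside an event of probability $3Ke^{-t}=3/K$, all $k$ satisfy $\|T_k^*\|\le8\sqrt d$ and
$$\sup_x|(g(x)-g(x'))^TT_k^*|\le C\sqrt M+4\eta r.$$
Since $M=o(r^2)$ and $\eta$ is arbitrary, the proof is complete. $\square$

## 5 Quantification of modelling errors of the bootstrap-based DUPRO

### 5.1 Finite-sample error bounds

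We are now ready to state the main result.

**Theorem 1 (DUPRO with bootstrap ambiguity: finite samples).** *There are absolute constants $C_0,C_1$ with the following property. Take any random utility function, grid and feasible set as in Section 2, any $N\ge1$, any $K\in\{1,2,\dots,\infty\}$ and any $\alpha,\tau\in(0,1)$. Put*
$$\epsilon_N:=\omega+C_1\sqrt{\frac{M+\min\{\ln K,\ d+\ln(1/\alpha)\}+\ln(1/\tau)}N}.$$
*Outside an event of probability at most $\tau$, if the sample satisfies (6), then the ambiguity set is nonempty,*
$$|\vartheta_{\rm bts}-\vartheta|\le\epsilon_N,$$
*and every optimal solution $\hat x$ of the model satisfies $\mathbb E[U(x)]\big|_{x=\hat x}\ge\vartheta-2\epsilon_N$.*

*Proof.* Inequality (1) fails with probability at most $\tau/2$. Conditioning on the sample shows that, with probability at most $\tau/2$, condition (6) holds while the conclusion of Proposition 3 fails. Outside these two events, (6) and Lemma 2 give nonemptiness and $\sup_x|w(x)-\mathbb E[U(x)]|\le\epsilon_N$. Both bounds follow. $\square$

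Condition (6) involves only observed quantities. For a deterministic sample size, let $\mu$ and $\Sigma\ne0$ be the mean and covariance matrix of $Y$, and put
$$d_0:=\operatorname{rank}\Sigma,\qquad L_0:=\log_2(2d_0),\qquad\Lambda_0:=\operatorname{ess\,sup}\|\Sigma^{-1/2}(Y-\mu)\|^2.$$
Since $Y$ is bounded, $\Lambda_0$ is always finite.

**Corollary 1.** *Let $\epsilon>0$ and $\omega\le\epsilon/2$. If*
$$N\ge C\max\Big\{\frac{M+\min\{\ln K,\ d_0+\ln(1/\alpha)\}+\ln(1/\tau)}{\epsilon^2},\ \ \Lambda_0L_0^3\Big(d_0+\ln\frac1{\alpha\tau}\Big)\Big\},$$
*then with probability at least $1-\tau$ the ambiguity set is nonempty and $|\vartheta_{\rm bts}-\vartheta|<\epsilon$.*

*Proof.* Section 3 also applies to the vectors $\Sigma^{-1/2}(Y^n-\mu)$, with $(\Sigma,S,\Lambda_0)$ in place of $(S,S^*,\Lambda)$. Proposition 1(i) with $t=\ln(4/\tau)$ gives $\Sigma/2\preceq S\preceq3\Sigma/2$ with probability at least $1-\tau/2$. On this event,
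$$d=d_0\qquad\text{and}\qquad\Lambda\le2(2\sqrt{\Lambda_0})^2=8\Lambda_0.\tag{9}$$
Now apply Theorem 1 with $\tau/2$ in place of $\tau$. $\square$

For each sufficiently fine grid, the corollary gives the conclusion of [10, Theorem 2] with an explicit threshold, and shows that the error probability decays exponentially in $N$. It holds under weaker assumptions and covers the finite values of $K$ used in computation.

The ellipsoidal model needs no leverage condition, because its objective always lies between $u(x;\bar V)-\sqrt\gamma/2$ and $u(x;\bar V)$. By (1), with probability at least $1-\tau$,
$$|\vartheta_{\rm elp}(\gamma)-\vartheta|\le\omega+\sqrt\gamma/2+C\sqrt{(M+\ln(1/\tau))/N}.$$
This is a version of [10, Theorem 1] whose constants depend on neither the grid nor $\Sigma$.

### 5.2 The exact leading term

The next theorem links the bootstrap model to the ellipsoidal one.

**Theorem 2 (DUPRO with bootstrap ambiguity: exact asymptotics).** *Fix $\alpha\in(0,1)$. Consider a sequence of problems satisfying Assumption 1 with $(d_0,\Lambda_0,L_0)$ in place of $(d,\Lambda,L)$, and define $r$ by (7) with $d=d_0$.*

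*(i) The ambiguity set is nonempty with probability tending to one, and*
$$\vartheta_{\rm bts}=\max_{x\in\mathfrak X}\Big\{\mathbb E[u(x;V)]-\frac{r\,\hat\sigma(x)}{\sqrt N}\Big\}+o_P\Big(\frac r{\sqrt N}\Big)=\vartheta_{\rm elp}\Big(\frac{r^2}N\Big)+o_P\Big(\frac r{\sqrt N}\Big).$$

*(ii) If $\kappa<1/2$, then $\mathrm{Prob}(\mu\in\mathfrak C)\to0$.*

*Proof.* As in Corollary 1, (9) holds with probability tending to one. Proposition 4 applies to every sequence of samples satisfying (9), so its convergence statements also hold in unconditional probability.

Part (i). Since $d=o(N/\Lambda)$, Lemma 2 applies to $\mathfrak W$ and to $\mathfrak B(r)$ with probability tending to one. By Proposition 4(ii), uniformly in $x$,
$$w(x)=u(x;\bar V)-r\hat\sigma(x)/\sqrt N+o_P(r/\sqrt N).$$
The first two terms form the ellipsoidal objective with $\gamma=r^2/N$. By Lemma 1(ii) and $M=o(r^2)$, we may also replace $u(x;\bar V)$ by $\mathbb E[u(x;V)]$.

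Part (ii). Put $T=\sqrt NS^{-1/2}(\bar Y-\mu)$. Proposition 2(i), applied to the original sample, gives $\|T\|/\sqrt d\to1$ in probability. If $\mu\in\mathfrak C$, then $T\in\mathfrak W$, and hence $\|T\|\le h(T/\|T\|)$. The direction $T/\|T\|$ is fixed given the sample, so Proposition 4(i) gives $h(T/\|T\|)/\sqrt d\to\sqrt{2\kappa}<1$ in probability. $\square$

The leading term does not depend on $\alpha$. In this regime, the number of resamples sets the level of robustness. Its effect is not monotone: as $\kappa$ crosses $1/2$, depth trimming starts to remove the outer points, and $r^2/d$ drops from $1$ to $1-1/e$.

## 6 Sharpness of the error bounds

### 6.1 The rate

We return to Example 1 with $I=2^{j_0}$. The vector $Y$ is an injective affine image of the $I-1$ coefficients $\zeta_{jk}$ with $j<j_0$. It therefore has a density, $d_0=I-1$ and $\Lambda_0=3d_0$.

Moreover $\mathbb E[u(x;V)]=x$, the function $\hat\sigma$ is 1-Lipschitz, and $u(1/2;V)=1/2+\zeta_{00}/4$ has variance $1/48$. Since $r/\sqrt N\to0$, the maximum in Theorem 2(i) is eventually attained at $x=1/2$. Thus, whenever $N/(I^2\ln^3I)\to\infty$ and $K$ is as in Assumption 1,
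$$\frac{\sqrt N\,(\vartheta-\vartheta_{\rm bts})}r\to\frac1{\sqrt{48}}\quad\text{in probability}.$$
This proves the claims of Example 1. It also shows that the dependence on $d$ and $K$ in Theorem 1 cannot be improved.

For instance, take $I$ of order $1/\epsilon$, as in [10, Theorem 1], and fix $\alpha$ and $\tau$. If $K$ is polynomial in $1/\epsilon$, Corollary 1 gives accuracy $\epsilon$ in this example with $N=O(\epsilon^{-2}\ln^3(1/\epsilon))$. If $K=\infty$, then $N=O(\epsilon^{-3})$ suffices, whereas the error divided by $\epsilon$ diverges for $\epsilon^{-2}\ln^3(1/\epsilon)\ll N\ll\epsilon^{-3}$.

No decision rule can avoid the terms $M$ and $\ln(1/\tau)$ in the guarantee for $\hat x$. Take $M$ even, $[a_m,b_m]=[0,1]$, $I_m=1$ and $\mathfrak X=\{x\in\{0,1\}^M:x_{2j-1}+x_{2j}=1\text{ for all }j\}$. Let $V$ be supported on the vertices of $\mathcal V$. Then $x$ is a binary classifier on $M/2$ points, and $\mathbb E[U(x)]$ is its accuracy. By [1, Theorem 5.2], for $\epsilon,\tau<1/64$, any rule that is $\epsilon$-optimal with probability $1-\tau$ for all such $V$ needs $N$ of order at least $(M+\ln(1/\tau))/\epsilon^2$.

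### 6.2 The leverage condition

The final proposition shows that the factors $\Lambda$ and $d$ in (6) are both needed. Its examples have piecewise linear $U$ and $M=1$, so $\omega=0$.

**Proposition 5.**

*(i) Let $\alpha<1/e$, $K=\infty$ and $I=2$. There is a sequence of laws, indexed by $N$, under which $Y$ has a density, $\vartheta\to1$ and $\liminf\mathrm{Prob}(\vartheta_{\rm bts}=0)\ge1/e$.*

*(ii) Let $K=1$, $d_0\to\infty$ and $d_0\ln d_0\ll N\ll d_0^2$. There are laws with $\operatorname{rank}\Sigma=d_0$ and $\Lambda_0\le2d_0$ under which, with probability tending to one, either the ambiguity set is empty or $\vartheta_{\rm bts}-\vartheta\ge d_0/(5N)\gg N^{-1/2}$.*

*Proof.* Part (i). Let $\mathfrak X$ consist of the middle breakpoint, so that the utility is $Y$. Let $Y$ be uniform on $[0,N^{-3}]$ with probability $1/N$, and uniform on $[1-N^{-3},1]$ otherwise. With probability tending to $1/e$, exactly one observation is small. In that case $\bar Y=1-1/N+O(N^{-3})$ and $NS\to1$.

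A nonconstant resample corresponds to the point $\bar Y-(S/S^*)^{1/2}(\bar Y^*-\bar Y)$. If it misses the small observation, then $\bar Y^*-\bar Y\ge1/(2N)$ and $S^*\le N^{-6}$, so the point is negative for large $N$. If it contains that observation exactly once, the point is $\bar Y+O(N^{-3})>0$.

Each kind of resample has conditional probability tending to $1/e>\alpha$. Since $F_\infty(\mathfrak W)\ge1-\alpha$, the interval $\mathfrak C$ contains points of both kinds. It therefore contains $0$.

Part (ii). Put $p=d_0-1$. Let $R$ be Bernoulli$(1/2)$, let $\Theta$ be independent of $R$ and uniform on $\{\pm e_1,\dots,\pm e_p\}$, and put $X=R\Theta$. Let $V$ consist, in order, of

- $n_0$ entries equal to $R/(2n_0)$;
- $n_0$ entries equal to $(1-R)/(2n_0)$;
- the $p$ pairs $(1\pm X_j)/(4p)$;
- a final zero.

Let $\mathfrak X$ consist of the right endpoint of piece $n_0$, so that the utility is $R/2$. Here $\Lambda_0=2p+1$. Up to an isometry and a common scale factor, $Y=D(X,R)$, where $D=\operatorname{diag}(\mathrm{Id},\delta)$ and $\delta\to0$ as $n_0\to\infty$.

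Let $\Gamma$ and $\Gamma^*$ be the sample and resample covariance matrices of $(X,R)$. Apply (F2) to the sample and then to the resample, using $N\gg d_0\ln d_0$. Both matrices are nonsingular with probability tending to one, and $2p\Gamma_{XX}$ and $2p\Gamma^*_{XX}$ equal $\mathrm{Id}+o_P(1)$ in operator norm.

For nonsingular $\Gamma$, put $G=(D\Gamma D)^{-1/2}D$. Then $G^TG=\Gamma^{-1}$, and $GD^{-1}$ is symmetric and positive definite. Hence every limit of $G$ as $\delta\to0$ is block lower triangular with positive definite diagonal blocks. This forces
$$G^{-1}\to\begin{pmatrix}\Gamma_{XX}^{1/2}&0\\ \Gamma_{RX}\Gamma_{XX}^{-1/2}&s\end{pmatrix},\qquad s^2=\Gamma_{RR}-\Gamma_{RX}\Gamma_{XX}^{-1}\Gamma_{XR}.$$
Define $G^*$ and $s^*$ in the same way, and let $\Delta$ be the resample mean of $(X,R)$ minus its sample mean.

In the coordinates $(X,R)$, the single point of $\mathfrak C$ is the sample mean minus $G^{-1}G^*\Delta$. For given $N$ and $p$ there are only finitely many samples and resamples. We may therefore choose $n_0$ so large that, whenever $\Gamma$ and $\Gamma^*$ are nonsingular, the last component of $G^{-1}G^*\Delta$ is within $1/N$ of
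$$\Gamma_{RX}\Gamma_{XX}^{-1/2}(\Gamma^*_{XX})^{-1/2}\Delta_X+\frac s{s^*}\Big(\Delta_R-\Gamma^*_{RX}(\Gamma^*_{XX})^{-1}\Delta_X\Big).\tag{10}$$

Since $RX=X$, we have $\Gamma_{XR}=(1-\bar R)\bar X$ and $\Gamma^*_{XR}=(1-\bar R^*)(\bar X+\Delta_X)$. The quantities $\|\bar X\|$, $\bar R-1/2$ and $\Delta_R$ are $O_P(N^{-1/2})$. Also $N\|\Delta_X\|^2\to1/2$ in probability, because its conditional mean is $\operatorname{tr}\Gamma_{XX}$ and its conditional variance is at most $2\operatorname{tr}\Gamma_{XX}^2+16/N$. It follows that $s,s^*\to1/2$ in probability. As $N^{-1/2}=o(p/N)$, expression (10) equals
$$p\bar X^T\Delta_X-p(\bar X+\Delta_X)^T\Delta_X+o_P(p/N)=-\frac p{2N}(1+o_P(1)).$$
If the ambiguity set is nonempty, then $\vartheta_{\rm bts}-\vartheta=(1+o_P(1))\,p/(4N)$. $\square$

Part (i) shows that the sample size threshold in [10, Theorem 2] must depend on the distribution. Part (ii) shows that Theorem 1 fails if the right side of (6) is replaced by a quantity of order $o(\Lambda d)$.

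## 7 Conclusions

We have determined the convergence rate of the bootstrap-based DUPRO model for every number of resamples. Under the leverage condition, the squared statistical error is of order at most $(M+\min\{d,\ln K\})/N$. In growing dimension, the model agrees to leading order with an ellipsoidal model whose radius is given by (7). With subexponentially many resamples, its optimal value is accurate even though its confidence region misses the true mean with probability tending to one.

Our absolute constants are not optimized. It remains open whether the factor $L^3$ in (6) can be removed, and how the radius behaves at the critical value $\kappa=1/2$.
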